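# A Short Proof of the Bahadur-Kiefer Representation for Spatial U-Quantiles, with a Corrected Range for Its Exponential Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Serfling (2008) stated an exponential inequality for the Bahadur-Kiefer remainder of spatial U-quantiles, uniformly over compact sets of indices. They assumed a locally bounded density and a spatial rank function with locally Lipschitz derivative. We give a short, self-contained proof that uses no empirical process theory: Bernstein's inequality is applied on one lattice, and monotonicity of subgradients handles all other points. Under the original hypotheses we obtain the inequality for deviation parameters up to any fixed multiple of the sample size, and hence all the stated almost sure rates. A counterexample shows that those hypotheses allow no larger range, although the published statement has no upper limit. We prove the unrestricted inequality when the kernel has an exponential moment, and show that for symmetric kernels this condition is necessary.

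*AMS Subject Classification:* Primary 62G20; Secondary 60E15, 60F15.

*Key words and phrases:* spatial quantiles; U-statistics; Bahadur-Kiefer representation; convexity; exponential inequalities.

## 1 Introduction and preliminaries

A Bahadur representation replaces the error of a sample quantile by an average plus a small remainder. The univariate result of Bahadur (1966) was carried over to *U-quantiles* by Choudhury and Serfling (1988) and Arcones (1996), and to multivariate *spatial* medians and quantiles by Chaudhuri (1992, 1996). Koltchinskii (1994) bounded the spatial remainder uniformly in the quantile index. Zhou and Serfling (2008, Theorem 1.1) extended this *Bahadur-Kiefer* form to *spatial U-quantiles*.

Their proof is the only one we know for that theorem. It rests on the Vapnik-Červonenkis property of the spatial signs, the empirical process inequality of Alexander (1984), the Hoeffding decomposition, a bound of Arcones (1995) for degenerate U-processes, and an inequality of Koltchinskii (1994) for functional inverses. More elementary methods give almost sure representations at a *single* index (Chaudhuri, 1992, Niemiro, 1992, and Bose, 1998).

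Here we prove the uniform exponential inequality without any of those five tools. Our ingredients are classical. The combination of a grid, Bernstein's inequality and monotonicity goes back to Bahadur (1966). Lemma 3.1 is a variant of the discretization lemma for subgradients in Niemiro (1992), whose method Bose (1998) applied to U-statistics; see also Koltchinskii (1997) on convexity and quantiles. Lemma 3.2 recasts a variance estimate of Koltchinskii (1994), and Lemma A.1 is essentially due to Hoeffding (1963). All are proved below.

The simplification comes from two observations. First, the inequality is asserted only for deviation parameters exceeding a multiple of $\log n$. A union bound over all pairs of points of a lattice of polynomial size therefore costs nothing, and chaining is unnecessary. Second, the quantile index is itself a subgradient of the sample criterion at the sample quantile. Thus the lemma that interpolates between lattice points also inverts the estimating equation.

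The result is stated as Theorem 1.1. Section 2 shows by example why the published range must be corrected. Section 3 and Appendix A contain the proof.

### 1.1 Spatial U-quantiles and their sample versions

Let $X_1,X_2,\ldots$ be i.i.d. in a measurable space $\mathbb X$, and let $h:\mathbb X^m\to\mathbb R^d$ be a measurable kernel, not necessarily symmetric. Let $Y=h(X_1,\ldots,X_m)$ have law $H$. For $n\ge m$, let $H_n$ be the empirical measure of the values $h(X_{i_1},\ldots,X_{i_m})$ over all ordered $m$-tuples of distinct indices from $\{1,\ldots,n\}$. We write $\nu f=\int f\,d\nu$, and $|\cdot|$ for the Euclidean norm.

With $S(x)=x/|x|$ and $S(0)=0$, the population and sample spatial rank functions are
$$G(x)=\int S(x-z)\,H(dz),\qquad G_n(x)=\int S(x-z)\,H_n(dz).$$
For $u$ in the open unit ball $\mathbb B$, the spatial U-quantile $Q(u)$ solves $G(x)=u$. The equation $G_n(x)=u$ may have no solution. As in Chaudhuri (1996), we therefore take $Q_n(u)$ to be a minimizer of
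$$M_n(x)-\langle u,x\rangle,\qquad\text{where } M_n(x)=\int|x-z|\,H_n(dz).$$
Minimizers exist because $|u|<1$, and any choice is allowed. Every solution of $G_n(x)=u$ is a minimizer.

Recall that $v$ is a *subgradient* of $M_n$ at $p$ if $M_n(x)\ge M_n(p)+\langle v,x-p\rangle$ for all $x$. By definition, $u$ is a subgradient at $Q_n(u)$. Since $S(x)$ is a subgradient of the norm at $x$, the vector $G_n(x)$ is a subgradient of $M_n$ at $x$. Adding two subgradient inequalities gives the monotonicity relation
$$\langle G_n(x)-v,\;x-p\rangle\ge0\quad\text{for all $x$, if $v$ is a subgradient at $p$.}\tag{1}$$
In the same way $S$ is monotone, and hence $\langle G(x)-G(p),x-p\rangle\ge 0$ for all $x,p$.

### 1.2 The Bahadur-Kiefer representation

We assume the following.

(i) $H$ has a density that is bounded on each bounded set.

(ii) $G$ is continuously differentiable on an open set $\mathbb V$, and $D=G'$ is Lipschitz on compact subsets of $\mathbb V$.

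(iii) $K$ is a nonempty compact subset of $G(\mathbb V)\cap\mathbb B$. If $d=1$, then $D(x)>0$ whenever $x\in\mathbb V$ and $G(x)\in K$.

These are the hypotheses of Zhou and Serfling, who write $Q_H^{-1}$ for $G$ and $D_1$ for $D$. The positivity in (iii) is implicit in their statement, which involves the inverse of $D$. Their condition that $H$ not be carried by a line when $d\ge2$ follows from (i).

For $u\in K$, the point $Q(u)$ is unique and $D(Q(u))$ is invertible (Lemma 3.3). Define $R_n(u)$ by
$$Q_n(u)-Q(u)=-D(Q(u))^{-1}\,[G_n(Q(u))-u]+R_n(u),\tag{2}$$
and put
$$\Delta_n=\sup_{u\in K}|R_n(u)|,\qquad
\delta_n=\begin{cases}n^{-3/4},&d=1,\\ n^{-1}(\log n)^{1/2},&d=2,\\ n^{-1},&d\ge3.\end{cases}$$
We set $\delta_1=1$ also when $d=2$, so that $n\delta_n\ge1/2$ in all cases. With $P^*$ denoting outer probability, Zhou and Serfling assert that, for some constants $\beta_1,\beta_2,\beta_3>0$,
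$$P^*(\Delta_n\ge\delta_ny)\le\beta_1e^{-y/\beta_2},\qquad n\ge m,\quad y>\beta_3\log n.\tag{3}$$
For very large $y$ this can fail under (i)–(iii). The correct statement is as follows.

**Theorem 1.1** *Assume* (i)–(iii).

(a) *There are constants $\beta_1,\beta_2,\beta_3>0$ such that*
$$P^*(\Delta_n\ge\delta_ny)\le\beta_1e^{-\min(y,n)/\beta_2},\qquad n\ge m,\quad y>\beta_3\log n.\tag{4}$$

(b) *If $Ee^{\alpha|Y|}<\infty$ for some $\alpha>0$, then* (3) *holds in its entire range.*

(c) *Conversely, if $h$ is symmetric and* (3) *holds, then $Ee^{\alpha|Y|}<\infty$ for some $\alpha>0$.*

Part (a) needs no moment condition and has two immediate consequences.

- *The inequality for $y=O(n)$.* For any fixed $A\ge1$, inequality (3) holds for $\beta_3\log n<y\le An$, with $A\beta_2$ in place of $\beta_2$.
- *The almost sure rates.* Taking $y$ to be a large multiple of $\log n$ and using the Borel-Cantelli lemma gives $\Delta_n=O(\delta_n\log n)$ almost surely. These are the rates stated by Zhou and Serfling.

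Their proof is written for symmetric kernels. For such kernels, parts (b) and (c) establish (3) in every case in which it is true.

## 2 Examples and the range of the inequality

Nothing in this section is used in the proof of Theorem 1.1.

**Example A** *The Theil-Sen slope.* Consider simple linear regression with normal regressors and independent normal errors, and let $h$ be the slope of the line through two observations. This kernel is symmetric and $H$ is a Cauchy law. Conditions (i)–(iii) hold with $\mathbb V=\mathbb R$ and any nonempty compact $K\subset(-1,1)$. Thus (4) and the almost sure rate hold, while (3) fails by part (c). ■

**Example B** *The range $y=O(n)$ cannot be enlarged.* Let $(y_n)$ be any positive sequence with $y_n/n$ unbounded. Choose $n_1<n_2<\cdots$ with $y_{n_j}\ge j^2n_j$, and put $t_j=\delta_{n_j}y_{n_j}\ge j^2/2$.

Take $m=1$, $h(x)=x$ and $Y=Z+Te_1$. Here $Z$ is standard normal in $\mathbb R^d$, $e_1$ is the first coordinate vector, and $T$ is independent of $Z$, with mass $2^{-j-1}$ at each of $\pm(t_j+j)$, $j\ge1$. The density of $Y$ is positive, bounded and symmetric, and its derivatives of all orders are integrable. Since $G$ is the convolution of $S$ with this density, (i)–(iii) hold with $\mathbb V=\mathbb R^d$ and $K=\{0\}$.

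With probability at least $2^{-(j+2)n}$, all $n$ observations lie in the half-space $\{z:z_1\ge t_j+j\}$. Then $Q_n(0)$ lies there too, because projecting an outside point onto the half-space shortens its distance to every observation. The linear term in (2) is bounded by a constant. Hence, for all large $j$,
$$P^*(\Delta_n\ge t_j)\ge2^{-(j+2)n}\quad\text{for every } n.\tag{5}$$

At $n=n_j$ and $y=y_{n_j}$, inequality (3) would bound this probability by $\beta_1e^{-j^2n_j/\beta_2}$, contradicting (5) for large $j$. So no constants make (3) valid along $(y_n)$. Letting $j\to\infty$ in (5) with $n$ fixed shows that (3) also fails for each individual $n$. ■

**Remark A** *Two steps of the earlier proof.* The error for large $y$ enters at (42)–(43) of Zhou and Serfling (2008), where a local Lipschitz bound for $Q$ is used globally. Since $|G_n-G|\le2$, their (43) would make $\Delta_n$ a bounded random variable. Their Lemma 3.1 also takes the kernel values to be distinct, which (i) does not ensure: consider $h(x_1,x_2)=\max(x_1,x_2)$ with uniform observations. The proof below allows ties. ■

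## 3 Proof of Theorem 1.1

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, $y$, $u$ or the sample. Let $\Lambda=(n\sqrt d)^{-1}\mathbb Z^d$, and let $x^*$ denote a point of $\Lambda$ nearest to $x$, so that $|x-x^*|\le1/n$.

The first lemma controls every subgradient of $M_n$ by nearby lattice values of $G_n$.

**Lemma 3.1** *Let $v$ be a subgradient of $M_n$ at $p$. For every $a\in\mathbb R^d$ there is $x\in\Lambda$ with $|x-p|\le3/n$ and $|v-a|\le3|G_n(x)-a|$.*

Proof. Take $x=(p+2S(v-a)/n)^*$. Then $|x-p|\le3/n$ and, by (1),
$$\frac{|v-a|}{n}\le\langle v-a,\,x-p\rangle\le\langle G_n(x)-a,\,x-p\rangle\le\frac{3\,|G_n(x)-a|}{n}.\qquad■$$

The other two lemmas concern only $H$. They use the inequality
$$|S(a)-S(b)|\le2\min\{1,\,|a-b|/|a|\},\qquad a\ne0,\tag{6}$$
which follows from the identity $|a|(S(a)-S(b))=a-b+(|b|-|a|)S(b)$.

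**Lemma 3.2** *Under* (i), *for $x,x'$ in a fixed bounded set,*
$$|G(x)-G(x')|\le C|x-x'|,\qquad E|S(x-Y)-S(x'-Y)|^2\le Cn\delta_n^2\,(1+n|x-x'|^2).$$

Proof. If $d=1$, then $G(x)=2P(Y\le x)-1$, and the first bound follows from (i). If $d\ge2$, it follows from (6), because (i) makes $E|x-Y|^{-1}$ bounded on bounded sets.

For the second bound put $t=1+n|x-x'|^2$. Apply (6), and use polar coordinates on $\{|x-Y|\le1\}$. The expectation is at most
$$4t\,E\min\Big\{1,\frac1{n|x-Y|^2}\Big\}\le Ct\Big(\frac1n+\int_0^1\min\Big\{1,\frac1{ns^2}\Big\}s^{d-1}\,ds\Big).$$
The integral is at most $2n^{-1/2}$ if $d=1$, at most $(1+\log n)/n$ if $d=2$, and at most $1/n$ if $d\ge3$. In each case the bracket is at most $Cn\delta_n^2$. ■

**Lemma 3.3** *Under* (i)–(iii), *$Q(u)$ is unique for $u\in K$, and $Q(K)$ is a compact subset of $\mathbb V$. For $q\in Q(K)$ and $x\in\mathbb R^d$, we have $\|D(q)^{-1}\|\le C$ and*
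$$|G(x)-G(q)|\ge c\min\{1,|x-q|\},\tag{7}$$
$$|G(x)-G(q)-D(q)(x-q)|\le C|x-q|^2.\tag{8}$$

Proof. Let $q\in\mathbb V$ with $G(q)\in K$, and let $e$ be a unit vector. The function $\varphi(s)=\langle G(q+se)-G(q),e\rangle$ is nondecreasing because $G$ is monotone. Moreover $\varphi'(0)=\langle D(q)e,e\rangle>0$. For $d=1$ this is (iii). For $d\ge2$, dominated convergence, justified by (6), gives
$$\varphi'(0)=E\,\frac{1-\langle e,S(q-Y)\rangle^2}{|q-Y|},$$
which is positive because $H$ gives no mass to lines.

Thus $G(x)\ne G(q)$ for all $x\ne q$. This proves uniqueness and shows that $Q(K)=\{x:G(x)\in K\}\subset\mathbb V$. This set is closed because $G$ is continuous. It is bounded because, by (6), $|G(x)-S(x)|\to0$ and so $|G(x)|\to1$ as $|x|\to\infty$.

By compactness there is $\rho>0$ such that the closed $\rho$-neighborhood of $Q(K)$ lies in $\mathbb V$, and on it $D$ is Lipschitz and $\langle De,e\rangle\ge c$ for all unit $e$. This bounds $D(q)^{-1}$. It also gives $\varphi(s)\ge c\min(s,\rho)$ for $s\ge0$, which implies (7). Taylor's formula gives (8) for $|x-q|\le\rho$. For $|x-q|>\rho$, the left side of (8) is at most $2+C|x-q|$, so (8) holds there too. ■

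**Proof of Theorem 1.1.**

*Step 1: the size of $Q_n$.* Put $\kappa=1-\max_{u\in K}|u|>0$. For $u\in K$ and $p=Q_n(u)$ we have $M_n(p)-M_n(0)\le\langle u,p\rangle\le(1-\kappa)|p|$. Since $|p-z|-|z|\ge|p|-2\min(|p|,|z|)$, it follows that
$$\kappa|p|\le2\int\min(|p|,|z|)\,H_n(dz).\tag{9}$$
Fix $r$ so large that $|Q(u)|\le r$ on $K$ and that $g(z)=\min(1,|z|/r)$ satisfies $Hg\le\kappa/4$. If $|p|>r$, dividing (9) by $|p|$ gives $H_ng\ge\kappa/2$. Thus $H_ng<\kappa/2$ implies $|Q_n(u)|\le r$ for all $u\in K$.

*Step 2: one event.* Let $1\le y\le n$ and write $\xi=G_n-G$. Let $\Omega$ be the event that $H_ng<\kappa/2$ and that
$$|\xi(x)|\le\sqrt{y/n},\qquad|\xi(x)-\xi(x')|\le\delta_n\,(y+n|x-x'|^2)\tag{10}$$
for all $x,x'\in\Lambda$ of norm at most $r+3$.

By Bernstein's inequality (A.2), each of these conditions fails with probability at most $2de^{-cy}$. For the conditions on $H_ng$ and $\xi(x)$, take $\sigma^2=1$ and use $y\le n$. For an increment, put $t=y+n|x-x'|^2$. Lemma 3.2 allows $\sigma^2=Cn\delta_n^2t$, and the exponent in (A.2) is then a constant multiple of
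$$\frac{n\delta_n^2t^2}{Cn\delta_n^2t+\delta_nt}\ge\frac{t}{C+2}\ge cy.$$
There are at most $Cn^{2d}$ conditions, so $P(\Omega^c)\le Cn^{2d}e^{-cy}$.

*Step 3: the remainder on $\Omega$.* Suppose $\Omega$ occurs, and let $v$ be a subgradient of $M_n$ at a point $p$ with $|p|\le r$. For $x\in\Lambda$ with $|x-p|\le3/n$, Lemma 3.2 gives $|G(x)-G(p)|\le C/n$. Since $|x-p^*|\le4/n$, (10) then gives
$$|G_n(x)-G(p)|\le C\sqrt{y/n},\qquad|G_n(x)-G(p)-\xi(p^*)|\le C\delta_ny.$$
Applying Lemma 3.1 with $a=G(p)$ and with $a=G(p)+\xi(p^*)$, we obtain
$$|v-G(p)|\le C\sqrt{y/n},\qquad|v-G(p)-\xi(p^*)|\le C\delta_ny.\tag{11}$$

Now let $u\in K$, $q=Q(u)$ and $p=Q_n(u)$. By Step 1, (11) applies to the subgradient $u$ at $p$ and to the subgradient $G_n(q)$ at $q$. As $u=G(q)$ and $|p-q|\le2r$, the first bound in (11), together with (7), gives $|p-q|\le C\sqrt{y/n}$. Hence also $n|p^*-q^*|^2\le Cy$. By (2),
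$$\begin{aligned}
D(q)R_n(u)={}&[D(q)(p-q)-G(p)+G(q)]+[\xi(q^*)-\xi(p^*)]\\
&+[G(p)+\xi(p^*)-u]+[G_n(q)-G(q)-\xi(q^*)].
\end{aligned}$$
Each bracket has norm at most $C\delta_ny$. For the first use (8) and $1/n\le2\delta_n$, for the second use (10), and for the last two use (11). Since $\|D(q)^{-1}\|\le C$, there is a constant $C_0\ge1$ such that $\Delta_n<C_0\delta_ny$ on $\Omega$.

*Step 4: part* (a). Given any $y>0$, apply Steps 2 and 3 with $\min(y,n)/C_0$ in place of $y$. This gives
$$P^*(\Delta_n\ge\delta_ny)\le Cn^{2d}e^{-c\min(y,n)}.$$
(If $\min(y,n)<C_0$, this holds trivially once $C$ is large enough.) Now $n^{2d}\le e^{cy/2}$ for $y>(4d/c)\log n$, and $n^{2d}\le Ce^{cn/2}$ for all $n$. The factor $n^{2d}$ is therefore absorbed by halving $c$, and (4) follows.

*Step 5: parts* (b) *and* (c). By Lemma 3.3, both $Q(u)$ and the linear term in (2) are bounded by constants. Therefore
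$$\Big|\Delta_n-\sup_{u\in K}|Q_n(u)|\Big|\le C.\tag{12}$$

For (b), put $w(z)=1+|z|$ and $k=\lfloor n/m\rfloor$. By (9) and (12), $\Delta_n\le C_1H_nw$ for a constant $C_1$. Markov's inequality, (A.1) and $k\delta_n\ge1/(4m)$ give
$$P^*(\Delta_n\ge\delta_ny)\le e^{-\alpha k\delta_ny/C_1}\big(Ee^{\alpha w(Y)}\big)^k\le e^{Cn-cy}.$$
This is at most $e^{-cy/2}$ for $y\ge An$, where $A=\max(1,2C/c)$. For $y\le An$ we have $\min(y,n)\ge y/A$, and (a) applies. This proves (3).

For (c), take $n=m$. By symmetry of $h$, the measure $H_m$ is the point mass at $Y$, so $Q_m(u)=Y$ for all $u\in\mathbb B$. By (12), $|Y|\le\Delta_m+C$. Thus (3) gives $|Y|$ an exponentially decreasing tail, and hence an exponential moment. ■

## Appendix A: Probability inequalities for a single U-statistic

The proof above uses only the following standard bounds, obtained by the averaging argument of Hoeffding (1963, Section 5).

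**Lemma A.1** *Let $n\ge m$ and $k=\lfloor n/m\rfloor$. For every measurable real function $g$,*
$$E\exp(kH_ng)\le\big(Ee^{g(Y)}\big)^k.\tag{A.1}$$
*If $f$ is measurable with values in $\mathbb R$ or $\mathbb R^d$, $|f|\le2$ and $E|f(Y)|^2\le\sigma^2$, then*
$$P(|H_nf-Hf|\ge t)\le2d\exp\Big(-\frac{nt^2}{16md\,(\sigma^2+t)}\Big),\qquad t>0.\tag{A.2}$$

Proof. The variable $kH_ng$ is the average, over all permutations $\pi$ of $\{1,\ldots,n\}$, of
$$\sum_{j=0}^{k-1}g\big(h(X_{\pi(jm+1)},\ldots,X_{\pi(jm+m)})\big).$$
Each such sum consists of $k$ independent copies of $g(Y)$, so Jensen's inequality gives (A.1).

Next let $g$ be a coordinate of $\pm(f-Hf)$. Then $|g|\le4$, $Hg=0$ and $Hg^2\le\sigma^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $Ee^{\lambda g(Y)}\le e^{\lambda^2\sigma^2}$ for $0<\lambda\le1/4$. For $s>0$, take $\lambda=s/(2\sigma^2+4s)$. Markov's inequality and (A.1) give
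$$P(H_ng\ge s)\le e^{-k(\lambda s-\lambda^2\sigma^2)}\le\exp\Big(-\frac{ks^2}{4\sigma^2+8s}\Big).$$
To obtain (A.2), put $s=t/\sqrt d$, sum over the at most $2d$ choices of $g$, and use $k\ge n/(2m)$. ■

## References

Alexander, K. S., 1984. Probability inequalities for empirical processes and a law of the iterated logarithm. Ann. Probab. 12, 1041–1067.

Arcones, M. A., 1995. A Bernstein-type inequality for U-statistics and U-processes. Statist. Probab. Lett. 22, 239–247.

Arcones, M. A., 1996. The Bahadur-Kiefer representation for U-quantiles. Ann. Statist. 24, 1400–1422.

Bahadur, R. R., 1966. A note on quantiles in large samples. Ann. Math. Statist. 37, 577–580.

Bose, A., 1998. Bahadur representation of $M_m$ estimates. Ann. Statist. 26, 771–777.

Chaudhuri, P., 1992. Multivariate location estimation using extension of R-estimates through U-statistics type approach. Ann. Statist. 20, 897–916.

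Chaudhuri, P., 1996. On a geometric notion of quantiles for multivariate data. J. Amer. Statist. Assoc. 91, 862–872.

Choudhury, J., Serfling, R., 1988. Generalized order statistics, Bahadur representations, and sequential nonparametric fixed-width confidence intervals. J. Statist. Plann. Inference 19, 269–282.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

Koltchinskii, V., 1994. Bahadur-Kiefer approximation for spatial quantiles. In: Probability in Banach Spaces 9, Birkhäuser, 401–415.

Koltchinskii, V., 1997. M-estimation, convexity and quantiles. Ann. Statist. 25, 435–477.

Niemiro, W., 1992. Asymptotics for M-estimators defined by convex minimization. Ann. Statist. 20, 1514–1533.

Zhou, W., Serfling, R., 2008. Multivariate spatial U-quantiles: a Bahadur-Kiefer representation, a Theil-Sen estimator for multiple regression, and a robust dispersion estimator. J. Statist. Plann. Inference 138, 1660–1678. (Numbering cited from the final revision of May 2007.)
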